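# Exact Softmax Gradient Ascent Converges to the Optimal Gain in Every Finite Weakly Communicating Markov Decision Process, but May Need a Tower of Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study plain gradient ascent, with exact derivatives and tabular softmax policies, on the average performance (gain) of a finite Markov decision process (MDP). For every chain structure, starting point and constant step size $\eta$, the policies converge and the gain tends to its supremum over softmax policies. In weakly communicating models this supremum is the optimal gain, and the error after $k$ steps is at most $(N/4+o(1))/(\eta k)$, where $N$ is the number of state-action pairs. In communicating models the limit policy satisfies the optimality equation at every state, including the states that it leaves transient. It is bias optimal if the optimal recurrent class is unique, and $n$th-bias optimal for all $n$ if the rewards avoid finitely many hyperplanes. However, in a communicating model with $M$ states and two actions, a uniform start with $\eta\le1$ leaves an error of at least one for a number of steps that is a tower of twos of height $M-18$. The convergence proof rests on an expansion of the iterates in iterated logarithms.

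**Key Words:** Bias optimality, gain optimality, Markov decision processes, $n$th-bias optimality, performance derivatives, policy gradient.

## 1 Introduction

This paper determines where gradient ascent on the average performance of a finite MDP ends up. We use softmax policies and a constant step size, with no discounting, regularization or forced exploration.

Cao and Zhang [3] derived policy iteration for the gain and all the biases from difference formulas, and proposed derivative-based optimization as a next step. Outside the ergodic case this step meets two obstacles. The derivative at a state is weighted by the frequency of that state, which may tend to zero. In addition, the gain is discontinuous at the boundary of the policy space, where the biases may be unbounded. It is therefore unclear whether ascent finds the optimal gain. Since the gain is under-selective, there is even less reason to expect good decisions at transient states.

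The derivative formula for ergodic models goes back to [2, 13]. Kumar et al. [7] analyze projected gradient ascent in ergodic models. Lee and Ryu [10] give the multi-chain derivative formula and analyze a mirror ascent that keeps action probabilities away from zero. Dewanto and Gallagher [4] seek bias optimality by switching from the gain gradient to the bias gradient.

For discounted MDPs, Agarwal et al. [1] prove that softmax ascent converges when the initial distribution has full support, and ask whether this is needed. Under that assumption, [14] gives an $O(1/k)$ rate with a model-dependent constant, [12] allows any constant step size, and [11] gives a lower bound doubly exponential in the effective horizon. The role of infinite accumulated visits is identified in [9], and [15] proves convergence of the sampled algorithm for finite horizons. We know of no earlier convergence theorem for unmodified softmax ascent on the gain of general non-ergodic models.

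We obtain four results, all for finite models and exact derivatives. First, the parameters have an expansion in iterated logarithms, so the policies converge even when there are ties. Second, the gain always tends to the best value that softmax policies can approach. This is the optimal gain if no policy can remain forever outside the closed communicating classes. Third, in communicating models the gain derivative alone solves the optimality equation. For generic rewards it thereby selects a policy that is optimal at every order defined in [3]. Fourth, the time needed has no elementary bound in the number of states.

Section 2 describes the algorithm and Section 3 derives the formulas we need. Sections 4 and 5 treat convergence and optimality of the limit. Section 6 gives the lower bound, and Sections 7 and 8 discuss the results. The appendices prove the expansion.

## 2 Gradient Ascent on the Average Performance

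Consider an MDP with a set $S$ of $M$ states, finite action sets $A_i$, transition probabilities $p_a(i,j)$ and rewards $r(i,a)$. Let $D$ be the set of stationary deterministic policies. A stationary randomized policy $\pi$ has a transition matrix $P_\pi$ with Cesàro limit $P_\pi^*$. Its gain and bias are determined by
$$g_0^\pi=P_\pi^*r_\pi,\qquad (I-P_\pi)g_1^\pi+g_0^\pi=r_\pi,\qquad P_\pi^*g_1^\pi=0 .$$
For $n\ge1$, the $(n+1)$th bias solves $(I-P_\pi)g_{n+1}^\pi=-g_n^\pi$ and $P_\pi^*g_{n+1}^\pi=0$. Put $D_{-1}=D$, and let $D_n$ consist of the policies that maximize $g_n$ over $D_{n-1}$ at all states. These are the *$n$th-bias optimal* policies, and each $D_n$ is nonempty [3]. We write $g_n^*$ for the optimal values.

Fix an initial distribution $\mu$ and let $J^\pi=\mu g_0^\pi$. States that cannot be reached from the support of $\mu$ play no role, and we delete them. Let $N=\sum_i|A_i|$. For $\theta\in\mathbb R^N$, the *softmax policy* is
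$$\pi_\theta(a|i)=\frac{e^{\theta(i,a)}}{\sum_{b\in A_i}e^{\theta(i,b)}} .$$
Write $J(\theta)=J^{\pi_\theta}$ and $J^+=\sup_\theta J(\theta)$. The algorithm starts from any $\theta_0$, uses any step size $\eta>0$, and sets
$$\theta_{k+1}=\theta_k+\eta\nabla J(\theta_k). \tag{1}$$
A subscript $k$ denotes evaluation at $\theta_k$.

All softmax policies have the same recurrent classes $R_1,R_2,\ldots$ and the same set $T$ of transient states. Each $R_l$ is closed under all actions. The MDP is *communicating* if $S=R_1$. Some results use the following condition.

**Condition C.** The states of $T$ are transient under every $d\in D$.

The MDP is *weakly communicating* if Condition C holds and there is only one class $R_l$. This includes all unichain and all communicating models.

Constants $C,c>0$ may change from line to line, and may depend on the MDP, $\mu$, $\eta$ and $\theta_0$. We write $a\asymp b$ for $ca\le b\le Ca$, and $|\cdot|$ for the Euclidean norm.

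## 3 Difference and Derivative Formulas

Call $\pi$ *regular* if $T$ is transient under $\pi$ and each $R_l$ contains exactly one recurrent class of $\pi$. Softmax policies are regular.

For a regular $\pi$ started from $\mu$, let $x^\pi(i,a)$ be the expected total number of uses of $(i,a)$ if $i\in T$, and its expected long-run frequency if $i\notin T$. Put $x^\pi(i)=\sum_ax^\pi(i,a)$. Every $x^\theta(i,a)$ is positive. The probability of ending in $R_l$ is
$$\alpha_l^\pi=\sum_{i\in R_l}x^\pi(i)=\mu(R_l)+\sum_{i\in T,\,a}x^\pi(i,a)\,p_a(i,R_l). \tag{2}$$
Define
$$\Delta^\theta(i,a)=\begin{cases}\sum_jp_a(i,j)g_0^\theta(j)-g_0^\theta(i),& i\in T,\\ r(i,a)+\sum_jp_a(i,j)g_1^\theta(j)-g_0^\theta(i)-g_1^\theta(i),& i\notin T.\end{cases}$$
The equations for the gain and bias give
$$\sum_a\pi_\theta(a|i)\Delta^\theta(i,a)=0,\qquad i\in S. \tag{3}$$
The first lemma is a form of the known formulas in [3, 10].

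**Lemma 1** *For every $\theta$ and every regular $\pi$,*
$$J^\pi-J(\theta)=\sum_{i,a}x^\pi(i,a)\Delta^\theta(i,a),\qquad \frac{\partial J}{\partial\theta(i,a)}=x^\theta(i,a)\Delta^\theta(i,a). \tag{4}$$

*Proof.* Let $\gamma_l$ be the constant value of $g_0^\theta$ on $R_l$. Telescoping $g_0^\theta$ along a path of $\pi$ until it leaves $T$ shows that the sum over $i\in T$ equals $\sum_l\alpha_l^\pi\gamma_l-J(\theta)$. On each $R_l$ the measure $x^\pi$ is stationary, so the sum over $i\notin T$ equals $J^\pi-\sum_l\alpha^\pi_l\gamma_l$. Adding gives the first formula. For the second, take $\pi=\pi_{\theta'}$, differentiate at $\theta'=\theta$, and use (3). □

By (3) and (4), the sum $\sum_a\theta_k(i,a)$ does not depend on $k$.

**Lemma 2** *Let $e_d(\theta)=\exp\sum_i\theta(i,d(i))$ for $d\in D$. There are constants $c_d\ge0$ and $n_d(i,a)\ge0$ with the following properties.*

*(a) $c_d>0$ exactly when $d$ is regular, and then $n_d=c_dx^d$.*

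*(b) With $\nu_\theta(d)=c_de_d(\theta)/\sum_{d'}c_{d'}e_{d'}(\theta)$,*
$$x^\theta(i,a)=\frac{\sum_dn_d(i,a)e_d(\theta)}{\sum_dc_de_d(\theta)},\qquad J(\theta)=\sum_d\nu_\theta(d)J^d. \tag{5}$$

*(c) $\sum_d\nu_\theta(d)\,|J^d-J(\theta)|\le\|\nabla J(\theta)\|_1$.*

*Proof.* For $U\subseteq S$, let $[U]$ be the principal minor of $I-P_\pi$ on $U$, with $[\emptyset]=1$. It is nonnegative, and it is positive exactly when $U$ contains no recurrent class. Hence
$$c(\pi)=[T]\prod_l\sum_{i\in R_l}[R_l\setminus\{i\}]$$
is positive exactly for regular $\pi$. It is multi-affine, that is, affine in each $\pi(\cdot|i)$ separately.

Let $\pi$ be regular. For $i\in T$, Cramer's rule expresses $[T]\,x^\pi(i,a)$ as $\pi(a|i)$ times the determinant $[T]$ with row $i$ replaced by $\mu|_T$. This is multi-affine, and by (2) so is $[T]\alpha_l^\pi$. On $R_l$, the stationary distribution is proportional to the minors $[R_l\setminus\{i\}]$. Thus $c(\pi)x^\pi(i,a)$, for every pair, and $c(\pi)J^\pi$ extend to multi-affine functions of all policies.

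By continuity, the first extension is nonnegative, and the second vanishes wherever $c$ does. A multi-affine function is the average of its values at $d\in D$ with weights $\prod_i\pi(d(i)|i)$. For $\pi_\theta$ these weights are proportional to $e_d(\theta)$. This proves (a) and (b).

They imply $\sum_d\nu_\theta(d)x^d\le x^\theta$, where the sum is over regular $d$. By (4), the left side of (c) is therefore at most $\sum_{i,a}x^\theta(i,a)|\Delta^\theta(i,a)|=\|\nabla J(\theta)\|_1$. □

Taking $\theta$ to be a large multiple of the indicator of $d$ in (5), we see that $J^+$ is the largest $J^d$ among regular $d$.

**Lemma 3** *Suppose $J$ is not constant. Then $J(\theta_k)$ increases to a limit $J_\infty$, and $\varepsilon_k:=J_\infty-J(\theta_k)\asymp1/k$. On the segment from $\theta_k$ to $\theta_{k+1}$, both $\nabla J$ and $\nabla^2J$ are $O(1/k)$.*

*Proof.* By (5), $\nabla J$ is bounded and each $\log x^\theta(i)$ is Lipschitz in $\theta$. Put $G_k=\nabla J(\theta_k)$ and $Z_k(i)=\sum_a\pi_k(a|i)e^{\eta G_k(i,a)}$. Since $\sum_aG_k(i,a)=0$, formula (4) gives
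$$J(\theta_{k+1})-J(\theta_k)=\sum_i\frac{x_{k+1}(i)}{x_k(i)Z_k(i)}\sum_aG_k(i,a)\big(e^{\eta G_k(i,a)}-1\big)\asymp|G_k|^2. \tag{6}$$
(The discounted version of this step is used in [12].) So $J_\infty$ exists.

Let $\rho(\theta)=\sum_d\nu_\theta(d)|J^d-J_\infty|>0$. The first and second derivatives of $\nu_\theta(d)$ are $O(\nu_\theta(d))$. Hence $\log\rho$ is Lipschitz, and $\nabla J$ and $\nabla^2J$ are $O(\rho)$. Since $D$ is finite, $|J^d-J_\infty|\le2|J^d-J(\theta_k)|$ for all $d$ when $k$ is large. Lemma 2(c) then gives $|G_k|\asymp\rho_k$.

It follows that $|1/\rho_{k+1}-1/\rho_k|\le C$. By (6),
$$\rho_k\ge\varepsilon_k\ge c\sum_{j\ge0}(1/\rho_k+Cj)^{-2}\ge c'\rho_k .$$
Thus $\varepsilon_k-\varepsilon_{k+1}\asymp\varepsilon_k^2$, and so $\rho_k\asymp\varepsilon_k\asymp1/k$. Finally, $\rho\asymp\rho_k$ on the segment. □

## 4 Convergence of the Algorithm

In discounted models the values increase at every state, and convergence proofs start from this fact. The biases have no such monotonicity. The following theorem takes its place. We write $\log^{(j)}$ for the $j$-fold logarithm.

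**Theorem 1** *For any finite MDP, any $\theta_0$ and any $\eta>0$, there are $m\le N$, nonzero pairwise orthogonal vectors $u_1,\ldots,u_m\in\mathbb Q^N$, and $b\in\mathbb R^N$ such that the following hold.*

*(a) $\theta_k=u_1\log k+u_2\log\log k+\cdots+u_m\log^{(m)}k+b+o(1)$.*

*(b) $\eta k\,(J_\infty-J(\theta_k))\to|u_1|^2$, where $u_1:=0$ if $m=0$.*

*(c) For every $w\in\mathbb R^N$, the sequence $\langle w,\theta_k\rangle$ either has bounded variation, or is the sum of a sequence of bounded variation and a monotone sequence tending to $\pm\infty$.*

The proof is in Appendix B. We use the theorem to show that the algorithm never abandons an action. Let $\omega_k=\min_{i,a}x_k(i,a)$, and write $y^\pm$ for the positive and negative parts of $y$.

**Lemma 4** *(a) $\sum_k\omega_k\Delta_k(i,a)^+<\infty$ for every pair $(i,a)$.*

*(b) $\sum_k\omega_k=\infty$.*

*Proof.* (a) The increment of $\theta_k(i,a)$ is $\eta x_k(i,a)\Delta_k(i,a)$. If $\theta_k(i,a)$ does not tend to $+\infty$, its positive increments are summable by Theorem 1(c), and the claim follows.

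Suppose it tends to $+\infty$. Since $\sum_b\theta_k(i,b)$ is constant, $\min_b\theta_k(i,b)\le C$. Hence $\omega_k\le Cx_k(i,a)e^{-\theta_k(i,a)}$, and the series is at most
$$C\sum_ke^{-\theta_k(i,a)}\big(\theta_{k+1}(i,a)-\theta_k(i,a)\big)^+ .$$
This is finite, because $\theta_k(i,a)$ has bounded increments and is increasing up to a sequence of bounded variation.

(b) Apply (4) with $\pi$ the uniform policy, whose weights $x^\pi(i,a)$ are positive constants. This gives
$$\Delta_k(i,a)^-\le C\Big(1+\sum_{j,b}\Delta_k(j,b)^+\Big). \tag{7}$$
Assume $\sum_k\omega_k<\infty$. By (a) and (7), $\sum_k\omega_k|\Delta_k(i,a)|<\infty$ for every pair.

Call a pair or a state *rare* if its weight $x_k$ is $O(\omega_k)$. A rare pair exists. Indeed, by Theorem 1(c) every sequence $\exp\langle w,\theta_k\rangle$ has a limit in $[0,\infty]$. So the numerator and denominator of each $x_k(i,a)$ in (5) have dominant terms, and one of the $x_k(i,a)$ has the smallest order.

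If $(i,a)$ is rare, the increments of $\theta_k(i,a)$ are absolutely summable. Also $x_k(i,b)\ge cx_k(i,a)$ for every $b$, so every $\theta_k(i,b)$ is bounded below. Their sum is constant, so they are all bounded. Thus $\pi_k(a|i)\ge c$, and the state $i$ is rare.

Now use the balance equations for $x_k$. If $i\in T$ is rare, every pair leading to $i$ is rare. If $i\in R_l$ is rare, every pair of $R_l$ leading to $i$ is rare. In that case all of $R_l$ is rare, and by (2) so is every pair of $T$ leading into $R_l$.

Following a path backwards, we reach a rare state $i$ with $\mu(i)>0$. If $i\in T$, then $x_k(i)\ge\mu(i)$. If $i\in R_l$, then all of $R_l$ is rare and has total weight at least $\mu(i)$. Either way $\omega_k\ge c$, a contradiction. □

**Theorem 2** *For any finite MDP, any $\theta_0$ and any $\eta>0$:*

*(a) $\pi_k$ converges to a policy $\pi_\infty$, and $J(\theta_k)\to J^+$.*

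*(b) Under Condition C, $\lim_k\eta k\,(J^+-J(\theta_k))\le N/4$.*

*Proof.* (a) Every difference $\theta_k(i,a)-\theta_k(i,b)$ has a limit in $[-\infty,\infty]$, so $\pi_k$ converges. Apply (4) to a regular $d$ with $J^d=J^+$:
$$0\le J^+-J_\infty\le C\sum_{i,a}\Delta_k(i,a)^+ .$$
Multiply by $\omega_k$ and sum over $k$. Lemma 4 forces $J_\infty=J^+$.

(b) Under Condition C, the multi-affine function $[T]$ is positive on $D$, so it is bounded away from zero. Hence $x_k$ is bounded, and $\sum_k\pi_k(a|i)=\infty$ for every pair by Lemma 4(b). But Theorem 1(a) gives
$$\pi_k(a|i)\le k^{\,u_1(i,a)-u_1(i,b)+o(1)}\qquad\text{for all }b\in A_i .$$
So the numbers $u_1(i,a)$, $a\in A_i$, lie in an interval of length one. They sum to zero, and therefore their squares sum to at most $|A_i|/4$. Now apply Theorem 1(b). □

The constant $1/4$ is sharp. One state with two actions of different rewards has $u_1=(1/2,-1/2)$.

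## 5 Optimality Equations and Bias Optimality

Because the gain is discontinuous, Theorem 2 does not by itself say that $\pi_\infty$ is optimal. We obtain this, and more, by averaging with the weights $\omega_k$.

We say that *the optimal recurrent class is unique* if all policies in $D_0$ have one and the same recurrent class and use the same actions on it.

**Theorem 3** *Let the MDP be finite, and let $\theta_0$ and $\eta>0$ be arbitrary.*

*(a) Under Condition C, $g_0^{\pi_\infty}=g_0^*$ and $J^+=\mu g_0^*$.*

*Suppose further that the MDP is communicating.*

*(b) There is a vector $h$ such that*
$$g_0^*(i)+h(i)=\max_{a\in A_i}\Big\{r(i,a)+\sum_jp_a(i,j)h(j)\Big\},\qquad i\in S, \tag{8}$$
*and $\pi_\infty$ uses only maximizing actions, at every state.*

*(c) If the optimal recurrent class is unique, then $g_1^{\pi_\infty}=g_1^*$.*

*(d) If $r$ lies outside a finite union of hyperplanes determined by the transition probabilities, then $\pi_\infty$ is deterministic and $n$th-bias optimal for every $n\ge0$.*

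*Proof.* (a), (b) Subtract a constant from $g_1^{\theta_k}$ on each $R_l$ so that it vanishes at a fixed state of $R_l$. This leaves $\Delta_k$ unchanged. Average these vectors, the gains and the $\Delta_k$ over $k\le K$, with weights proportional to $\omega_k$.

By Lemma 4, the averages of $\Delta_k^+$ tend to zero as $K\to\infty$. By (7), the averages of $\Delta_k$ are bounded. The averaged biases on $R_l$ are then bounded too, since the only vectors on $R_l$ that are harmonic for all actions are constants. If $\pi_\infty(a|i)>0$, then (3) gives $\Delta_k(i,a)^-\le C\sum_b\Delta_k(i,b)^+$, so the average of $\Delta_k(i,a)$ tends to zero.

Along a subsequence we obtain a vector $g$, constant on each $R_l$, and a vector $h$ on $S\setminus T$, such that
$$\sum_jp_a(i,j)g(j)\le g(i)\quad(i\in T),\qquad r(i,a)+\sum_jp_a(i,j)h(j)\le g(i)+h(i)\quad(i\notin T).$$
Equality holds whenever $\pi_\infty(a|i)>0$.

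Multiplying the second relation by $P_\pi^*$ shows that $g_0^\pi\le g$ outside $T$ for every stationary $\pi$, with equality for $\pi_\infty$. Under Condition C every stationary policy leaves $T$, so the first relation extends both conclusions to $T$. Hence $g=g_0^*=g_0^{\pi_\infty}$. Also $\mu g=J_\infty=J^+$. If $T$ is empty, we have obtained (8).

(c) For a gain optimal stationary $\pi$, put $y_\pi=r_\pi+P_\pi h-g_0^*-h\le0$. Then $P_\pi^*y_\pi=0$, so $y_\pi$ vanishes on the recurrent states of $\pi$. The equations for the bias give
$$g_1^\pi=h-P_\pi^*h+\sum_{t\ge0}P_\pi^ty_\pi. \tag{9}$$
By (b), every deterministic selection from the support of $\pi_\infty$ belongs to $D_0$. Hence $\pi_\infty$ has the same recurrent class, and the same actions on it, as all policies in $D_0$. So $P_\pi^*h$ is the same for $\pi_\infty$ and for every $\pi\in D_0$. Since $y_{\pi_\infty}=0$, and the same holds for its deterministic selections, (9) gives $g_1^{\pi_\infty}=g_1^*$.

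(d) We exclude two kinds of reward vectors.

First, exclude those that agree on some $M+1$ pairs with a function of the form $\gamma+h(i)-\sum_jp_a(i,j)h(j)$, where $\gamma\in\mathbb R$ and $h\in\mathbb R^M$. These functions form a space of dimension at most $M$, so this excludes finitely many proper subspaces.

Second, exclude those for which two distinct recurrent classes of some $d\in D$ have equal gain. This excludes finitely many hyperplanes.

Now (8) has exactly one maximizer at each state. Thus $\pi_\infty$ is a deterministic policy $d$, and $d$ has a single recurrent class. Every $d'\in D_0$ agrees with $d$ on the recurrent states of $d'$, so the optimal recurrent class is unique. If $d'\ne d$, then $y_{d'}\ne0$, and by (9) its bias is smaller at some state. Hence $D_1=\{d\}$. For $n\ge1$, the set $D_n$ is a nonempty subset of $D_1$, so it contains $d$. □

## 6 A Lower Bound on the Number of Iterations

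The constant in Theorem 2(b) involves no mixing time and no reward gap. We now show how long it can take for this asymptotic regime to begin. Let $\mathrm{Tow}(0)=1$ and $\mathrm{Tow}(j+1)=2^{\mathrm{Tow}(j)}$.

**Theorem 4** *For every $M\ge18$ there is a communicating MDP with $M$ states, two actions per state, deterministic transitions, rewards in $\{-1,0,1\}$ and optimal gain $1$, with the following property. If $\theta_0=0$ and $0<\eta\le1$, then for every $\mu$,*
$$J(\theta_k)\le0\qquad\text{whenever }\eta k\le\mathrm{Tow}(M-18).$$

For example, 23 states require more than $2^{65536}$ iterations.

*Proof.* Let $n=M-2$, with states $0,\ldots,n+1$. At every state, the action *back* pays $0$ and leads to state $0$. At $i\le n$, the action *on* pays $-1$ and leads to $i+1$. At $n+1$, it pays $1$ and stays there. The optimal gain is $1$.

Let $z_i=\theta(i,\text{back})-\theta(i,\text{on})$, so that *on* has probability $q_i=1/(1+e^{z_i})$. Let $B_i=\Delta(i,\text{back})-\Delta(i,\text{on})$. By (3) and (4), one iteration changes $z_i$ by
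$$2\eta\,x(i)\,q_i(1-q_i)B_i. \tag{10}$$
We show by induction that, while $\eta k\le\mathrm{Tow}(n-16)$,
$$q_i\le\tfrac12\ \text{ for }i\le n-8,\qquad q_i\le\tfrac23\ \text{ for all }i. \tag{11}$$

We first record what (11) implies. We have $x(i+1)=x(i)q_i$ for $i<n$, and $x(n+1)\le2x(n)\le x(1)$. Hence
$$-\tfrac23\le J\le-x(1)+x(n+1)\le0 .$$
For $i\ge1$, the number $g_1(i)-g_1(0)$ is the expected sum of $r-J$ until state $0$ is reached. This takes at most three steps on average, so $|B_i|\le7$ for all $i$.

On the way to state $0$, the single *back* step contributes at most $2/3$, and the steps that pay $-1$ contribute negatively. Starting from $i+1$, the expected number of steps that pay $1$ is at most $2(2/3)^{n-i}$. Therefore, for $i\le n-8$,
$$B_i=1-\big(g_1(i+1)-g_1(0)\big)\ge1-\tfrac23-\tfrac53\cdot2\cdot\big(\tfrac23\big)^8>\tfrac15 .$$

Now assume (11) at all iterations before $k$, and put $t_i=\eta\sum_{l<k}x_l(i)$. For $i\le n-8$, the change (10) is at least $\eta x(i+1)/5$. So at iteration $k$ we have $z_i\ge t_{i+1}/5\ge0$, which is the first part of (11).

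For these $i$, the change is also at most $7/2$, and at most $14\eta x(i)e^{-z_i}$. Since $e^s-1\le10s$ on $[0,7/2]$, summation gives $e^{z_i}\le1+140t_i$. Thus
$$t_{i+1}\le5\log(1+140t_i),\qquad i\le n-8. \tag{12}$$
For $j\ge1$ we have $5\log(1+7000\,\mathrm{Tow}(j))\le50\,\mathrm{Tow}(j-1)$. Starting from $t_0\le\eta k\le\mathrm{Tow}(n-16)$, repeated use of (12) gives $t_{n-16}\le50$.

Each of the next nine states at least halves this quantity, so $t_{n-7}\le50/512$. Hence $t_i\le100/512$ for every $i\ge n-7$. For these states, (10) gives $|z_i|\le\frac72\cdot\frac{100}{512}<\log2$, and so $q_i\le2/3$. This completes the induction, and (11) implies $J\le0$. □

## 7 Discussions

We first note a consequence for discounted MDPs. Replace $p_a(i,\cdot)$ by $\beta p_a(i,\cdot)+(1-\beta)\mu$, where $0<\beta<1$. The new model is communicating on the reachable states, and its gain is $1-\beta$ times the discounted value from $\mu$. Theorems 2 and 3 therefore give global convergence of discounted softmax ascent for every $\mu$. The full-support assumption questioned in [1] is not needed.

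The hypotheses in Theorem 3 cannot simply be removed.

- *Condition C.* Let a state either stay with reward $1$ or move to an absorbing state with reward $0$. Every softmax policy has gain $0$, although the optimal gain at that state is $1$.
- *Uniqueness of the optimal recurrent class.* Let state $1$ choose between two round trips of length two, with rewards $(1,0)$ and $(0,1)$. Then $J$ is constant and the algorithm does not move. Only the first trip is bias optimal.
- *Generic rewards.* Let both trips end at a new state $0$, which either stays with reward $0$ or moves to state $1$ with reward $-2$. The optimal recurrent class is now unique. The derivative at state $1$ still vanishes, and only the first trip is second-bias optimal.

Transient decisions may be learned far more slowly than the gain. In the model of Section 6, change the reward $1$ to $-1$. Then $B_i\ge1/2$ at all states and iterations, so the estimates leading to (12) hold for all $k$. The wrong action at state $i\le n-8$ keeps probability at least $c/\log^{(i)}k$ for large $k$, while the error in the gain is $O(1/k)$.

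Expansions in iterated logarithms were found by Soudry et al. [16] for linear classification with losses that have exponential tails. Our objective is not concave, and its terms may cancel. Lemma 7 below adapts Łojasiewicz's classical finite-length argument. The use of an almost monotone normalized value in Lemma 6 follows the approach to limiting directions of gradient curves in [6, 8]. Lemma 5 lets us repeat these two steps on successively slower time scales.

## 8 Conclusion

Exact softmax gradient ascent converges to the optimal gain of every finite weakly communicating MDP. In communicating models with generic rewards, it also converges to a policy that is optimal at every bias order, without using any bias derivative. The time required can be a tower of exponentials in the number of states.

We have not proved a matching upper bound on this time. Whether the convergence results hold with derivatives estimated from a single sample path also remains open.

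## Appendix A

**A Lemma on Rational Functions of Exponentials.**

Call a smooth function $\phi$ on an open set $\Omega\subseteq\mathbb R^N$ *log-rational* if, for some integer $q\ge1$, $e^\phi$ is a rational function of the variables $y_s=e^{\theta(s)/q}$, $s=1,\ldots,N$. If $\phi$ is log-rational, then so is $\phi-\langle v,\cdot\rangle$ for $v\in\mathbb Q^N$. So is $-\log(1-e^{\phi-\gamma})$ on $\{\phi<\gamma\}$, for any real $\gamma$. A subspace is *rational* if it is spanned by rational vectors.

We use Hironaka's resolution of singularities [5] in the following form. Given finitely many nonzero real rational functions of $N$ variables, there is a smooth projective real variety with a birational morphism to projective $N$-space, with this property: near each real point there are analytic coordinates $s_1,\ldots,s_N$ in which every pulled-back function is a monomial with integer exponents times a nonvanishing analytic function.

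**Lemma 5** *Let $\phi$ be log-rational, let $W$ be a rational subspace, and let $\Pi$ be the orthogonal projection onto $W^\perp$. At $\theta\in\Omega$, put*
$$p=\nabla\phi(\theta),\qquad\zeta=(\Pi\theta,\phi(\theta)),\qquad\delta=\frac{|p-\Pi p|}{1+|p|}.$$
*There are a constant $C$ and a finite family $\mathcal L$ of rational subspaces of $\mathbb R^{N+1}$ such that, for every $\theta\in\Omega$ and $\lambda\ge1$, some $L\in\mathcal L$ satisfies*
$$\operatorname{dist}(\zeta,L)\le C\lambda,\qquad|\langle p,w\rangle-l|\le C(e^{-\lambda}+\delta)(1+|p|)\,|(w,l)|\quad\text{for all }(w,l)\in L. \tag{13}$$
*Moreover, with constants depending only on $\phi$ and $W$:*

*(a) $|\langle p,\Pi\theta\rangle-\phi|\le C(1+|p|)\big(\lambda+(e^{-\lambda}+\delta)|\zeta|\big)$ for every $\lambda\ge1$.*

*(b) If $\phi$ is large enough and $\delta$ is small enough, then $|p|\ge c$.*

*(c) There are $K,\kappa>0$ such that $\phi\ge K(1+|\Pi\theta|)$ implies $1\le C(e^{-\kappa\phi}+\delta)(1+|p|)$.*

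*Proof.* First let $W=\{0\}$. Resolve the functions $y_1,\ldots,y_N,e^\phi$. The real points of the resolution form a compact set. Cover it by finitely many coordinate cubes $|s_j|<1$, chosen so that the analytic factors extend without zeros beyond the closed cubes.

Every $\theta$ in a dense subset of $\Omega$ comes from a point of one of these cubes with all $s_j\ne0$. Near that point,
$$\zeta=\sum_ja_j\log|s_j|+b(s),$$
where the vectors $a_j\in\mathbb Z^{N+1}$ depend only on the cube, and $b$ and its first derivatives are bounded.

The vector $(p,-1)$ is normal to the graph of $\phi$. It is thus orthogonal to $\partial\zeta/\partial s_j=a_j/s_j+\partial b/\partial s_j$, and so
$$|\langle(p,-1),a_j\rangle|\le C|s_j|(1+|p|).$$
The span $L$ of those $a_j$ with $|s_j|\le e^{-\lambda}$ satisfies (13). Only finitely many spanning sets occur, so the constants are uniform, and (13) extends to all of $\Omega$ by continuity.

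For general $W$, replace each $L$ by its image under $(w,l)\mapsto(\Pi w,l)$. Every vector of the image has a preimage $(w',l)\in L$ of comparable norm. Replacing $w'$ by $\Pi w'$ changes $\langle p,w'\rangle$ by at most $|p-\Pi p|\,|w'|$. This proves (13).

For (a), apply (13) to the orthogonal projection of $\zeta$ onto $L$.

For (b), take $\lambda=\phi/(2C)$. Then $L$ is not contained in $\{l=0\}$, so it contains a vector $(w,1)$ of bounded norm. For small $|p|$, this vector would violate (13).

For (c), take $\lambda=\kappa\phi$. The distance from $(0,1)$ to $L$ is at most $C\kappa+1/K$. Since $\mathcal L$ is finite, choosing $\kappa$ small and then $K$ large forces $(0,1)\in L$. Apply (13) to this vector. □

## Appendix B

**The Proof of Theorem 1.**

Let $\theta(\tau)$, $\tau\ge\tau_0$, be a continuous, piecewise $C^1$ curve in the domain of a log-rational $\phi$. Write $\phi(\tau)$ and $p(\tau)$ for the values of $\phi$ and $\nabla\phi$ along it. With $W$ and $\Pi$ as in Lemma 5, we say that the curve *follows $\phi$ modulo $W$* if, for some $c>0$,
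$$|\Pi\theta'-p|=O\big(e^{-c\tau}(1+|p|)\big),\qquad\big|\phi'-|p|^2\big|=O\big(e^{-c\tau}(1+|p|^2)\big). \tag{14}$$
The first relation implies $\delta=O(e^{-c\tau})$. We discard initial segments of the curve whenever convenient.

The next lemma removes a linear drift. The one after it passes to a slower clock, on which a new drift appears.

**Lemma 6** *Suppose the curve follows $\phi$ modulo $W$, and $\phi(\tau)=O(\tau)$. Then there is a rational $v\in W^\perp$ such that:*

*(a) the curve follows $\psi=\phi-\langle v,\cdot\rangle$ modulo $W+\mathbb Rv$;*

*(b) $\langle v,\theta(\tau)\rangle-|v|^2\tau$ has bounded variation;*

*(c) $\psi(\tau)$ has a finite limit.*

*Proof.* By (14), $\int^\tau|p|^2=O(\tau)$. So the errors in (14) are integrable, and $u=\Pi\theta/\tau$ is bounded. Lemma 5(a), with $\lambda=\log\tau$, gives
$$\langle p,\Pi\theta\rangle-\phi=O\big((1+|p|)\log\tau\big). \tag{15}$$
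The bounded function $V=\phi/\tau-|u|^2/2$ satisfies
$$V'=\frac{|p-u|^2}{\tau}+\frac{\langle p,\Pi\theta\rangle-\phi}{\tau^2}+\text{an integrable term}.$$
The middle term is integrable by (15). Hence $V$ converges, and $\int^\infty|p-u|^2\,d\tau/\tau<\infty$.

In particular, the mean of $|p-u|^2$ over $[\tau,2\tau]$ tends to zero. Since $u'$ equals $(p-u)/\tau$ up to an integrable term, so does the oscillation of $u$ on that interval. Thus, for any limit point $v$ of $u$, there are times $\tau_n\to\infty$ at which both $u$ and $p$ tend to $v$. By (15), $\phi(\tau_n)/\tau_n\to|v|^2$.

Apply (13) at $\tau_n$ with $\lambda=\sqrt{\tau_n}$, and pass to a subsequence on which $L$ is fixed. In the limit,
$$(v,|v|^2)\in L,\qquad(v,-1)\perp L .$$
Therefore $(v,|v|^2)/(1+|v|^2)$ is the orthogonal projection of $(0,1)$ onto $L$. This projection is rational, so $v$ is rational.

The limit set of the bounded continuous curve $u$ is connected, and we have just shown that it is countable. So $u\to v$. Since $V$ converges, $\phi/\tau\to|v|^2$.

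Now apply (13) with $\lambda=\kappa\tau$ for a small fixed $\kappa>0$. Since $\mathcal L$ is finite, $L$ must contain $(v,|v|^2)$ for all large $\tau$. With $\tilde p=\nabla\psi=p-v$, we obtain
$$\langle\tilde p,v\rangle=O\big(e^{-c'\tau}(1+|p|)\big). \tag{16}$$
Thus the component of $\tilde p$ in $W+\mathbb Rv$ has the size allowed in (14). Up to errors of the allowed size, we also have $\psi'=|\tilde p|^2+\langle\tilde p,v\rangle$ and $\langle v,\theta\rangle'=|v|^2+\langle\tilde p,v\rangle$. So (16) gives (a) and (b).

Finally, $\psi=o(\tau)$, and $\psi'$ equals $|\tilde p|^2$ up to an integrable term. If $\psi$ had no finite limit, it would tend to $+\infty$. Lemma 5(b), applied to $\psi$, would then give $|\tilde p|\ge c$, and $\psi$ would grow linearly. This proves (c). □

**Lemma 7** *Suppose the curve follows $\phi$ modulo $W$, and $\phi(\tau)$ has a finite limit $\phi_\infty$. Put*
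$$\varepsilon=e^{\phi_\infty-\phi}-1,\qquad f=-\log\big(1-e^{\phi-\phi_\infty}\big).$$
*If $\Pi\theta$ does not have bounded variation, then $\varepsilon>0$ eventually, and the time $\sigma=1+\int\varepsilon\,d\tau$ tends to infinity. In this time the curve follows $f$ modulo $W$, with $f\to\infty$ and $f=O(\sigma)$.*

*Proof.* Fix the exponent $c$ in (14). The integral $E(\tau)=\int_\tau^\infty|p|^2$ is finite, and
$$\phi_\infty-\phi=E+O(e^{-c\tau}),\qquad|\Pi\theta|=O(\sqrt\tau).$$
Let $H=E+e^{-c\tau/4}$. It decreases to zero, and $|\Pi\theta'|\le C\sqrt{-H'}$.

We claim that there are $K_1,c_1>0$ and $\kappa_1\in(0,1/2]$ such that, for large $\tau$,
$$\log(1/H)\ge K_1(1+|\Pi\theta|)\quad\Longrightarrow\quad\sqrt{-H'}\ge c_1H^{1-\kappa_1}. \tag{17}$$
If $E\le e^{-c\tau/4}$, then $-H'\ge cH/8$, which is enough.

Otherwise $\varepsilon\asymp H$. The point then lies in the domain of $f$, with $f=\log(1/H)+O(1)$ and $\nabla f=p/\varepsilon$. The quantity $\delta$ for $f$ is $O(e^{-c\tau}/\varepsilon)=O(H^3)$. Apply Lemma 5(c) to $f$, and take $K_1=2K$ and $\kappa_1=\min(\kappa,1/2)$. This bounds $|p|/\varepsilon$ below by a positive multiple of $H^{-\kappa_1}$, and proves (17).

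Under the hypothesis of (17), it follows that $|\Pi\theta'|\le-C(H^{\kappa_1})'$. Suppose that $\log(1/H)\ge K_1(2+|\Pi\theta|)$ at a sufficiently late time $\tau_1$. Since $H$ decreases, the hypothesis of (17) holds as long as $\Pi\theta$ stays within distance one of $\Pi\theta(\tau_1)$. During that time it travels at most $CH(\tau_1)^{\kappa_1}<1$. So it stays there forever and has bounded variation, contrary to our assumption.

Therefore, for all large $\tau$,
$$\log(1/H)\le K_1(2+|\Pi\theta|)=O(\sqrt\tau). \tag{18}$$
Hence $\varepsilon\asymp H\ge e^{-C\sqrt\tau}$. Dividing the two relations in (14) by $\varepsilon$ and $\varepsilon^2$, respectively, gives
$$\Big|\Pi\frac{d\theta}{d\sigma}-\nabla f\Big|=O\big(e^{-c\tau/2}(1+|\nabla f|)\big),\qquad\Big|\frac{df}{d\sigma}-|\nabla f|^2\Big|=O\big(e^{-c\tau/2}(1+|\nabla f|^2)\big).$$
Since $\sigma\le\tau$ eventually, these have the form (14).

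Clearly $f\to\infty$. The last two relations give $\int|\nabla f|^2d\sigma=O(f)$, and then $|\Pi\theta|=O(\sqrt{\sigma f})$ by the Cauchy–Schwarz inequality. By (18), $f=O(1+|\Pi\theta|)$. Thus $f=O(\sigma)$, and in particular $\sigma\to\infty$. □

*Proof of Theorem 1.* If $J$ is constant, so is $\theta_k$, and we take $m=0$. Otherwise, interpolate the iterates linearly in the time $\sigma_0$, with $\sigma_0=\eta k$ at iteration $k$. On a tail of this curve, put
$$\varepsilon^{(1)}=J_\infty-J,\qquad f_1=-\log\varepsilon^{(1)},\qquad d\sigma_1=\varepsilon^{(1)}d\sigma_0 .$$
The function $f_1$ is log-rational by (5). Lemma 3 gives $\varepsilon^{(1)}\asymp1/k$, $\sigma_1\asymp\log k$, $\nabla f_1=O(1)$, and
$$d\theta/d\sigma_1=\nabla f_1+O(1/k).$$
So in the time $\sigma_1$ the curve follows $f_1$ modulo $\{0\}$, with $f_1\to\infty$ and $f_1=O(\sigma_1)$.

Lemma 6 yields a rational vector $v_1$. It is nonzero, because $f_1$ diverges while $f_1-\langle v_1,\theta\rangle$ converges. Next apply Lemma 7 to $f_1-\langle v_1,\cdot\rangle$. Either the projection of the curve onto $v_1^\perp$ has bounded variation, or we obtain $f_2$, $\varepsilon^{(2)}$ and $\sigma_2$, and Lemma 6 applies again.

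Each round adds one dimension to $W$, so the process stops after $m\le N$ rounds. The vectors $v_j$ are nonzero, rational and pairwise orthogonal. By Lemma 6(b),
$$\theta=\sum_{j=1}^m\sigma_jv_j+\text{a curve of bounded variation},\qquad\frac{d\sigma_j}{d\sigma_{j-1}}=\varepsilon^{(j)}\to0, \tag{19}$$
and every $\sigma_j$ increases to infinity.

Given $w$, the first nonzero coefficient $\langle w,v_j\rangle$, if there is one, eventually determines the sign of the derivative of $\sum_j\sigma_j\langle w,v_j\rangle$. This proves (c).

Finally, $\varepsilon^{(j)}\sim e^{-f_j}$, and $f_j-|v_j|^2\sigma_j$ converges by Lemma 6. Hence $d\sigma_{j-1}/d\sigma_j\sim C_je^{|v_j|^2\sigma_j}$ for some $C_j>0$. Integrating,
$$\sigma_{j-1}\sim\frac{C_j}{|v_j|^2}\,e^{|v_j|^2\sigma_j}\sim\frac1{|v_j|^2\,\varepsilon^{(j)}} .$$
By induction, $|v_j|^2\sigma_j-\log^{(j)}k$ converges for every $j$. With $u_j=v_j/|v_j|^2$, formula (19) gives (a). The case $j=1$ of the last display gives (b). □
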